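# Estimation of a bivariate distribution on the whole plane under covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $Y$ is right censored by $C$, and the two are conditionally independent given a real, continuously distributed covariate $X$. Akritas (1994) obtained an iid representation and a Gaussian limit for a nearest neighbor estimator of the law of $(X,Y)$, on a domain that excludes the tail of $Y$. We obtain the same representation and limit on the whole plane, for a modified estimator whose neighborhoods widen as the risk set thins out. The only condition on the censoring is $E[1/K(Y|X)]<\infty$, where $K(t|x)=P(C\ge t\,|\,X=x)$. The conditional cumulative hazards of $Y$ must be continuous and grow at comparable rates in the tail, and their densities with respect to a common measure must be mildly smooth in $x$. Hölder continuity of any order above $1/2$, on the probability scale of $X$, is enough. We show by example that the original estimator can fail to be root-$n$ consistent under these conditions. For the original bandwidths, the example also disproves a conjecture on least squares recorded by Akritas. For bounded $X$ and hazards bounded below in the tail, the modified estimator gives an asymptotically normal least squares estimator without truncation.

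*Key words and phrases.* Conditional Kaplan–Meier estimator, risk set, Gill's condition, martingale, bracketing, weak convergence, polynomial regression.

## 1. Introduction

In regression with censored responses it is natural to let the censoring time depend on the covariate, and to assume only that $Y$ and $C$ are independent given $X$. Akritas (1994) estimated $S(x,y)=P(X>x,Y>y)$ in this model by averaging local product-limit estimators of the type introduced by Beran (1981). His Theorem 3.1 and Corollary 3.1 give an iid representation and weak convergence. They require $y$ to stay below a truncation point, and they require the densities of the observed data to be twice differentiable in the covariate.

Without a covariate, truncation is unnecessary. The Kaplan–Meier process converges on the whole line when $E[1/K(Y)]<\infty$ [Gill (1983), Ying (1989)]. Remark 5.1 of Akritas (1994) points to the need for a bivariate version of this result, and reports a referee's conjecture about least squares that would depend on it.

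As far as we know, later work has not supplied such a version. Stute (1996) needs no truncation, but assumes that $Y$ and $C$ are independent and that $P(Y\le C|X,Y)=P(Y\le C|Y)$. Van Keilegom and Akritas (1999) reach further into the tail by imposing a location-scale model. Westling, Luedtke, Gilbert and Carone (2021) prove uniform asymptotic linearity for doubly robust estimators, on a finite interval on which $K$ is bounded away from zero. The closest result is that of Pham et al. (2024), who build on Hirshberg and Wager (2021). They obtain efficiency without smoothness of the censoring mechanism when the inverse probability of being at risk is integrable. Their time axis is a fixed finite grid, so the approach to the end of a continuous distribution does not arise. Westling et al. and Pham et al. allow several covariates, which we do not.

We prove the whole-plane theorem for a scalar continuous covariate, under the conditional form of Gill's condition and the hazard condition B2 below. The censoring distribution is otherwise arbitrary. It may have atoms and need only be measurable in $x$.

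The estimator has to be changed for this purpose. A fixed window runs out of subjects long before the whole sample does, and averaging does not reduce the resulting bias (Theorem 4.1). We therefore double a window whenever too few of its members remain at risk. Borrowing from similar subjects who are still at risk is an old idea; see Malani (1995) and Hsu, Taylor, Murray and Commenges (2006). The martingale treatment of hazard estimators on covariate strata goes back to McKeague and Utikal (1990). What is new here is the rule for widening and its analysis up to the end of the support.

Section 2 defines the estimator and lists the assumptions, and Section 3 contains the main theorem. Section 4 treats optimality and the failure of fixed windows. Least squares is the subject of Section 5, and open questions that of Section 6. The longer proofs are in two appendices. The letter $c$ denotes positive constants that do not depend on $n$.

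## 2. Assumptions and definitions

Let $(X_i,Y_i,C_i)$, $i=1,\dots,n$, be iid copies of $(X,Y,C)$, where $Y$ and $C$ are nonnegative and independent given $X$. We observe $X_i$, $Z_i=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$. Let $G$ and $\widehat G$ be the true and empirical distribution functions of $X$, and put
$$S(t|x)=P(Y>t|x),\qquad K(t|x)=P(C\ge t|x),\qquad H(t|x)=P(Z\ge t|x).$$
A subscript $i$ on such a function means evaluation at $x=X_i$. Let $R_i(t)=I(Z_i\ge t)$. For a set $B$ of indices, write $R_B=\sum_{i\in B}R_i$ and $H_B=\sum_{i\in B}H_i$.

Choose a bandwidth $a_n=2^{-d}$, where $d=d_n$ is an integer. For $0\le\ell\le d$, the *blocks of level* $\ell$ are
$$\{i:\ (k-1)2^{-\ell}<\widehat G(X_i)\le k2^{-\ell}\},\qquad k=1,\dots,2^\ell .$$
Blocks of level $d$ are called *leaves*. A block $B$ of level $\ell$ is *active* at time $t$ if $R_B(t)\ge\ell^2$. The block of level 0 is always active, and any block containing an active block is active.

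Let $B_i(t)$ be the smallest active block containing $i$, and let $\ell_i(t)$ be its level. The function $\ell_i$ is nonincreasing and left continuous. Our estimator is
$$\widehat S(x,y)=\frac1n\sum_{i=1}^n I(X_i>x)\widehat S_i(y),\qquad 
\widehat S_i(y)=\prod_{\substack{j:\ Z_j\le y,\ \delta_j=1\\ j\in B_i(Z_j)}}\Big\{1-\frac1{R_{B_i(Z_j)}(Z_j)}\Big\}. \tag{2.1}$$
Thus $\widehat S_i$ follows the Kaplan–Meier curve of the leaf of $i$ until that leaf ceases to be active. It then continues with the Kaplan–Meier factors of the parent block, and so on.

Fix $\tau\in(0,\infty]$. Unless otherwise stated, time runs over $[0,\tau)$. We set $0/0=0\cdot\infty=0$. The assumptions involve constants $\kappa\ge1$ and $\eta>0$.

**B1.** $na_n/\log^2n\to\infty$ and $na_n^{1+\eta}\to0$.

The choice $na_n\asymp\log^3n$ satisfies B1 for every $\eta$.

**B2.** $G$ is continuous. There are a nonatomic measure $A$, finite on compact subsets of $[0,\tau)$, and a measurable function $0\le\lambda\le1$ such that
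$$S(t|x)=\exp\Big\{-\int_0^t\lambda(s|x)A(ds)\Big\},\qquad t<\tau,$$
and the following hold.

(i) There is a set $\mathcal E$ with $A(\mathcal E)\le\kappa$ such that $\lambda(t|x)\ge1/\kappa$ for all $x$ and all $t\notin\mathcal E$.

(ii) Put $\omega(J)=\sup\{|\lambda(t|x)-\lambda(t|x')|:x,x'\in J,\ t<\tau\}$. For every $h>0$ and all disjoint intervals $J_1,J_2,\dots$ of $G$-measure at most $h$,
$$\sum_k\omega(J_k)^2\le\kappa h^\eta .$$

Under B2 we have $H=SK$. Define
$$\nu(dx,dt)=\frac{S(t|x)}{K(t|x)}\,G(dx)A(dt),$$
and define $\nu_n$ in the same way with $\widehat G$ in place of $G$. The corresponding $L^2$ norms are $\|\cdot\|_\nu$ and $\|\cdot\|_{\nu_n}$. Given a measurable $T:\mathbb R\to[0,\tau]$, let
$$D=\{(x,t):t\le T(x),\ t<\tau\},$$
$$\Omega_T=\{(x,y)\in[-\infty,\infty)\times[0,\tau):\ y\le T(x')\text{ for all }x'>x\}.$$

**B3.** $\nu(D)<\infty$.

The case of main interest is $T\equiv\tau$. A general $T$ accommodates censoring that hides part of the distribution. The estimator does not depend on $A$, $\tau$ or $T$.

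**Remark 2.1.** Condition B2(ii) holds with $\eta=2\alpha-1$ if $|\lambda(t|x)-\lambda(t|x')|\le c|G(x)-G(x')|^\alpha$ for some $\alpha>1/2$.

For specific models, let $m$ be a bounded function whose oscillations satisfy the inequality in B2(ii). Any function of bounded variation that is Hölder in $G(x)$, of any positive order, is of this kind. Then B2 holds in the proportional hazards model with relative risk $e^{m(x)}$ and any continuous baseline. It also holds when $\log Y=m(X)+\varepsilon$ with independent normal, logistic or extreme value (log-Weibull) errors. In that case take $A(ds)=\{h_\varepsilon(s-\inf m)+e^{-|s|}\}ds$ on the logarithmic scale, where $h_\varepsilon$ is the hazard rate of $\varepsilon$.

Condition B2(i) is vacuous when $A$ is finite. When $A$ is infinite, it forces all the conditional laws of $Y$ to have the same upper endpoint $\tau$.

**Remark 2.2.** Suppose that $\inf_xH(\tau|x)>0$ and that assumption A2 of Akritas (1994) holds. That assumption includes $\int\sup_u|\partial_u^2f|\,dz<\infty$, where $f(z,u)$ is either the density of $(Z,G(X))$ or its uncensored part. Taylor's formula then shows that $q(z)=\sup_u(|f|+|\partial_uf|)$ is integrable. Hence the hazard rate and its Lipschitz constant in $u$ are at most $cq(t)$, with $q$ computed from the uncensored part. Taking $A(dt)=cq(t)dt$ gives B2 with $\eta=1$, and B3 with $T\equiv\tau$. On such strips our distributional assumptions are therefore weaker than his.

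## 3. Weak convergence

Let $N_i(t)=I(Z_i\le t,\delta_i=1)$ and $M_i(t)=N_i(t)-\int_0^tR_i\lambda_i\,dA$. Given the covariates, the $M_i$ are orthogonal square integrable martingales with $d\langle M_i\rangle=R_i\lambda_i\,dA$. Almost surely, no two of the $N_i$ jump together. Put
$$\psi_i(x,y)=I(X_i>x)S_i(y)\Big\{1-\int_0^y\frac{dM_i}{H_i}\Big\}-S(x,y).$$

**Theorem 3.1.** *Under* B1–B3,
$$\sup_{(x,y)\in\Omega_T}\Big|n^{1/2}[\widehat S(x,y)-S(x,y)]-n^{-1/2}\sum_{i=1}^n\psi_i(x,y)\Big|\to0\quad\text{in probability.}\tag{3.1}$$

Outer probability is understood where necessary. The theorem will be deduced from relation (3.6) and Lemmas 3.1–3.3.

**Corollary 3.1.** *Under* B1–B3, *$n^{1/2}(\widehat S-S)$ converges weakly in $\ell^\infty(\Omega_T)$ to a tight centered Gaussian process. Its covariance at $(x_1,y_1)$ and $(x_2,y_2)$ is*
$$\begin{aligned}&\operatorname{Cov}\big[I(X>x_1)S(y_1|X),\,I(X>x_2)S(y_2|X)\big]\\&\quad+E\Big[I(X>x_1\vee x_2)S(y_1|X)S(y_2|X)\int_0^{y_1\wedge y_2}\frac{\lambda(t|X)}{H(t|X)}A(dt)\Big].\end{aligned}\tag{3.2}$$

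**Corollary 3.2.** *Assume* B1, B2, *$P(Y<\tau)=1$ and*
$$E[1/K(Y|X)]<\infty.\tag{3.3}$$
*Then* B3 *holds with $T\equiv\tau$, and both* (3.1) *and the weak convergence hold on the whole plane. Here $\psi_i(x,y)=0$ for $y\ge\tau$.*

**Proof of Corollaries 3.1 and 3.2.** The functions $\psi_1(x,y)$ form a Donsker class by Proposition A.4. The martingale part of $\psi_1$ has conditional mean zero given $X_1$, so the martingale isometry gives (3.2).

For the second corollary, fix $x$ and $u>0$. If the set $\{t<\tau:1/K(t|x)>u\}$ is nonempty, it is an interval with endpoints $s$ and $\tau$. By (A.2), the integral of $S(\cdot|x)$ over it with respect to $A$ is at most $2\kappa S(s|x)$. For almost every $x$ this equals $2\kappa P\{1/K(Y|x)>u\,|\,x\}$. Integration over $u$ and $x$ shows that $\nu$ has total mass at most $2\kappa E[1/K(Y|X)]$. Finally, all the processes in (3.1) equal their values at $y=0$ when $y<0$, and their left limits at $\tau$ when $y\ge\tau$. □

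We turn to the theorem itself. Take $n$ so large that $d\ge15$ and every leaf has at least $d^2$ members. The level 15 is used only in the proofs, where it ensures enough finite moments. Define the predictable weights
$$w_{ij}(t)=I\{\ell_i(t)\ge15,\ j\in B_i(t)\}\frac{R_j(t)}{R_{B_i(t)}(t)},$$
and put $\bar\lambda_i=\sum_jw_{ij}\lambda_j$ and $\bar M_i=\sum_j\int w_{ij}\,dM_j$. The process
$$L_i(t)=\exp\Big(\int_0^t\bar\lambda_i\,dA\Big)\prod_{s\le t}\{1-\Delta\bar M_i(s)\}=1-\int_0^tL_i(s-)\,d\bar M_i(s)\tag{3.4}$$
carries the sampling noise of $\widehat S_i$. For a function $g(x,t)$, let
$$f_j(t;g)=n^{-1/2}\sum_iw_{ij}(t)S_i(t)L_i(t-)g(X_i,t),\qquad f_j^0(t;g)=n^{-1/2}R_j(t)\frac{g(X_j,t)}{K_j(t)},$$
$$W_n(g)=\sum_j\int f_j(t;g)\,dM_j(t),\qquad W_n^0(g)=\sum_j\int f^0_j(t;g)\,dM_j(t).$$
Let $\mathcal G$ consist of the functions
$$g_{x,y}(x',t)=I_D(x',t)\,I(x'>x)\,I(t\le y)\,\frac{S(y\vee t|x')}{S(t|x')},\qquad -\infty\le x<\infty,\ 0\le y<\tau.\tag{3.5}$$
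For $(x,y)\in\Omega_T$, relation (3.4) gives
$$\begin{aligned}n^{1/2}[\widehat S(x,y)-S(x,y)]={}&n^{-1/2}\sum_i\psi_i(x,y)-\big[W_n(g_{x,y})-W_n^0(g_{x,y})\big]\\&+n^{-1/2}\sum_iI(X_i>x)\big[\widehat S_i(y)-S_i(y)L_i(y)\big].\end{aligned}\tag{3.6}$$
Write $E_X$ for expectation given $X_1,\dots,X_n$. The following lemmas assume B1–B3 and are proved in Appendix B.

**Lemma 3.1.** $\displaystyle\sum_iE_X\sup_{y\le T(X_i),\,y<\tau}|\widehat S_i(y)-S_i(y)L_i(y)|=o_p(n^{1/2})$.

**Lemma 3.2.** *If $\|g\|_\nu<\infty$, then*
$$E_X\sum_j\int[f_j(t;g)-f_j^0(t;g)]^2A(dt)=o_p(1).$$
*Consequently $W_n(g)-W_n^0(g)=o_p(1)$.*

**Lemma 3.3.** $\sup_{g\in\mathcal G}|W_n(g)-W_n^0(g)|=o_p(1)$.

Lemma 3.1 and the conditional Markov inequality dispose of the last term of (3.6). Lemma 3.3 disposes of the middle term. This proves Theorem 3.1.

## 4. Asymptotic optimality and the failure of fixed windows

The covariance (3.2) is the one found by Akritas (1994). His Theorem 4.1 states that, on a strip, the limit law of any regular estimator is the convolution of this Gaussian law with another law. Our limit has no second component, so it attains his bound on every strip to which that theorem applies.

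We now show that widening is needed. Let $\widetilde S$ be the estimator of Akritas with bandwidth $b_n$. It is (2.1) with $\widehat S_i$ replaced by the Kaplan–Meier estimator $\widetilde S_i$ of the window $\{j:|\widehat G(X_i)-\widehat G(X_j)|<b_n\}$. The mass remaining after the last observation of a window may be left unassigned, as in his definition, or placed on that observation. Let $\widetilde F$ be the resulting measure on the plane. His bandwidth condition A1 implies $nb_n\to\infty$ and $nb_n^4\to0$.

**Theorem 4.1.** *Let $X$, $Y$ and $C$ be independent, with $X$ uniform on $(0,1)$, and with $Y$ and $C$ exponential with rates $1$ and $\gamma\in(1/2,1)$. Then* B2 *and* (3.3) *hold with $\tau=\infty$. If $nb_n\to\infty$ and $nb_n^4\to0$, then under either convention*
$$n^{1/2}\sup_{x,y}|\widetilde S-S|\to\infty\quad\text{and}\quad n^{1/2}\Big(\int y\,d\widetilde F-EY\Big)\to-\infty\quad\text{in probability.}$$

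**Proof.** For B2 take $\lambda=1$ and let $A$ be Lebesgue measure. Also $E[1/K(Y|X)]=1/(1-\gamma)$.

Put $k=nb_n$ and $p=1/(1+\gamma)\in(1/2,2/3)$. Index the subjects by their covariate ranks, so that the windows are nonrandom. The $i$th window has size $k_i\in[k,2k+1]$ and meets at most $4k+1$ windows. Since $\delta$ and $Z$ are independent, the indicators $\epsilon_1,\dots,\epsilon_{k_i}$ of a window, listed by decreasing $Z$, are iid Bernoulli$(p)$. This device was used by Chen, Hollander and Langberg (1982).

The remaining mass in the window is $U_i=\prod_{m\le k_i}(1-\epsilon_m/m)$. The sum $\sum_{m=2}^{k_i}\epsilon_m\log(1-1/m)$ has mean $-p\log k_i$ and variance less than $1/2$. Since $P(\epsilon_1=0)>1/3$, Chebyshev's inequality gives $P(U_i\ge e^{-1}k_i^{-p})\ge1/6$. The average of the indicators of these events has variance at most $(4k+1)/n\to0$. Hence $\bar U=n^{-1}\sum U_i\ge ck^{-p}$ with probability tending to one. Because $k=o(n^{3/4})$ and $3p/4<1/2$,
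$$n^{1/2}\bar U/\log n\to\infty\quad\text{in probability.}\tag{4.1}$$

Let $\tilde\mu_i$ be the integral of $\widetilde S_i$ from 0 to the last observation in the window. Subtracting the compensator from the sum of the product-limit jumps gives $1-U_i=\tilde\mu_i+Q_i$. Here $Q_i$ has mean zero, and its variance is the expected sum of the squared jumps:
$$EQ_i^2=\sum_{m=1}^{k_i}\frac p{m^2}\prod_{r=m+1}^{k_i}\Big(1-\frac{2p}r+\frac p{r^2}\Big)\le ck_i^{-2p}\sum_{m=1}^{k_i}m^{2p-2}\le\frac ck .$$
So $n^{-1}\sum Q_i$ has variance $O(1/n)$, and
$$1-n^{-1}\sum_i\tilde\mu_i=\bar U+O_p(n^{-1/2}).\tag{4.2}$$
Under either convention, $\int y\,d\widetilde F\le n^{-1}\sum\tilde\mu_i$. This proves the second assertion.

If the remaining mass is unassigned, letting $y\to\infty$ gives $\sup|\widetilde S-S|\ge\bar U$. Otherwise the left side of (4.2) equals $\int_0^\infty[e^{-y}-\widetilde S(-\infty,y)]dy$, which is at most $(\log n)\sup|\widetilde S-S|+1/n$. In both cases (4.1) gives the first assertion. □

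**Remark 4.1.** A bound on $E[K(Y|X)^{-\theta}]$ with $0<\theta<1$ does not permit uniform root-$n$ consistency for any estimator. To see this, take $1<\gamma<1/\theta$ in the model above, so that $p<1/2$. Compare it with the model in which the hazard of $Y$ changes from 1 to 2 at $t_n=p\log n$. Both satisfy B2 and the moment bound with fixed constants. The laws of the two samples agree on $\{\max Z_i<t_n\}$, an event whose probability tends to $e^{-1}$. Yet the survival functions differ by $(e^{-1}-e^{-2})n^{-p}$ at $t_n+1$.

## 5. Application to least squares estimation

Akritas (1994) defines a least squares estimator $\tilde\beta$ for polynomial regression by inserting $\int x^ky\,d\widetilde F$ into the normal equations. His limit theorem concerns a truncated version. The conjecture in his Remark 5.1 is that truncation can be dropped if, for each $k$ up to the degree of the polynomial,
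$$n^{1/2}\int x^k\int_{y>Y_{\max}}y\,F(dy|x)\,G(dx)\to0\quad\text{in probability},\tag{5.1}$$
where $F(\cdot|x)=1-S(\cdot|x)$.

Take $Y_{\max}$ to be the largest observed time, or the largest uncensored time, in the sample, and keep his bandwidth condition. Then the asymptotic normality part of the conjecture is false. In the model of Theorem 4.1, $Y_{\max}=p\log n+O_p(1)$. The left side of (5.1) is therefore $O_p(n^{1/2-p}\log n)=o_p(1)$. His smoothness conditions hold on every strip, since nothing depends on $x$. The true coefficient vector is $\beta=(1,0,\dots,0)'$, so the first normal equation gives
$$\int y\,d\widetilde F-1=\sum_k(\tilde\beta_k-\beta_k)\,n^{-1}\sum_iX_i^k .$$
By Theorem 4.1, $n^{1/2}|\tilde\beta-\beta|\to\infty$ in probability.

The estimator (2.1) does allow truncation to be dropped, under one more assumption.

**LS.** $X$ is bounded, and $dt\le\kappa A(dt)$ on $[0,\tau)$.

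The second requirement can be arranged if $\tau<\infty$, or if the conditional hazard rates are bounded away from zero for large $t$. Indeed, adding Lebesgue measure on a bounded interval to $A$ preserves B2, with a larger $\kappa$.

Let $v_i=(1,X_i,\dots,X_i^r)'$, $\Sigma=Ev_1v_1'$ and $\beta=\Sigma^{-1}Ev_1Y_1$. The matrix $\Sigma$ is invertible because $G$ is continuous. Let $\mu(t|x)=\int_t^\tau S(y|x)dy/S(t|x)$ be the mean residual life. With $Z_{(n)}=\max Z_i$, put
$$\hat\beta=\Big(\sum_iv_iv_i'\Big)^{-1}\sum_iv_i\hat\mu_i,\qquad\hat\mu_i=\int_0^{Z_{(n)}}\widehat S_i(y)\,dy .$$

**Theorem 5.1.** *Under* LS *and the assumptions of Corollary* 3.2,
$$n^{1/2}(\hat\beta-\beta)=\Sigma^{-1}n^{-1/2}\sum_iv_i\Big\{\mu(0|X_i)-v_i'\beta-\int\frac{\mu(t|X_i)}{K_i(t)}\,dM_i(t)\Big\}+o_p(1).$$
*The summands are iid, centered and square integrable, so $\hat\beta$ is asymptotically normal.*

The proof concludes Appendix B.

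## 6. Further research

1. For several continuous covariates, block averages do not give the summability used in (B.5). Higher order weights would be needed, and Proposition A.3 would have to be replaced.
2. Corollary 3.2 does not cover responses whose upper endpoint varies with $x$. It would be useful to know which conditions permit whole-plane convergence in that case.
3. We have not studied the bootstrap, or the choice of $a_n$ and of the thresholds $\ell^2$ in finite samples.

## APPENDIX A

**Auxiliary inequalities.** In both appendices, $P_X$ and $\|\cdot\|_q$ refer to the law given the covariates. We use the Burkholder–Davis–Gundy inequality and the following form of Rosenthal's inequality [Lenglart, Lépingle and Pratelli (1980)]. If a local martingale $M$ starts at zero and has jumps bounded by $\theta$, then for $q\ge2$,
$$\big\|\sup|M|\big\|_q\le c_q\big(\|\langle M\rangle^{1/2}\|_q+\theta\big).$$

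The first result bounds the time at risk in a depleted block, whatever the censoring.

**Proposition A.1.** *For every set $B$ of indices determined by the covariates, and every integer $r\ge1$,*
$$\int H_B\,P_X(R_B<r)\,dA\le E_X\int R_B\,I(R_B\le r)\,dA\le2\kappa r.\tag{A.1}$$
*Moreover,*
$$\int_s^\tau S(t|x)A(dt)\le2\kappa S(s|x).\tag{A.2}$$
*In particular, $\int H_i\,dA\le2\kappa$.*

**Proof.** For $i\in B$, the variable $R_i$ is independent of $R_B-R_i$. Hence
$$H_iP_X(R_B<r)\le H_iP_X(R_B-R_i<r)=E_X[R_iI(R_B\le r)].$$
Summing over $i$ gives the first inequality.

By B2(i), $1\le I_{\mathcal E}+\kappa\lambda_j$. So the middle term of (A.1) is at most
$$\kappa r+\kappa E_X\sum_{j\in B}\int I(R_B\le r)\,dN_j .$$
At most $r$ members of $B$ can fail once $R_B\le r$, which gives the second inequality. The same bound on 1, together with $\int_s^\tau S\lambda\,dA\le S(s|x)$, gives (A.2). □

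Put $L_i^*=\sup_tL_i(t)$ and $\chi_i(t)=I\{\ell_i(t)=d\}$.

**Proposition A.2.** *Uniformly in $i$, $t$ and the covariates,*
$$\|L_i^*\|_{96}\le c,\qquad\|\{L_i(t-)-1\}\chi_i(t)\|_4\le c/d .$$

**Proof.** While $\ell_i=\ell$, the jumps of $\bar M_i$ are reciprocals of distinct integers, each at least $\ell^2$. Their squares therefore sum to at most $2/\ell^2$. It follows that $\sum(\Delta\bar M_i)^2\le1$ and $0\le\Delta\bar M_i\le1/225$.

Let $q=100$. For $0\le qu\le1/2$ we have $(1-u)^q\le(1-qu)e^{q^2u^2}$. Thus
$$L_i(t)^q\le e^{q^2}\exp\Big(q\int_0^t\bar\lambda_i\,dA\Big)\prod_{s\le t}\{1-q\Delta\bar M_i(s)\}.$$
Apart from the factor $e^{q^2}$, the right side is the stochastic exponential of $-q\bar M_i$. This is a nonnegative local martingale starting at 1. The maximal inequality gives $P_X(L_i^*>u)\le cu^{-100}$, and the first bound follows.

If $\chi_i(t)=1$, then $\chi_i=1$ on $[0,t]$, and so
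$$1-L_i(t-)=\int_{[0,t)}\chi_i(s)L_i(s-)\,d\bar M_i(s).$$
This local martingale has quadratic variation at most $2(L_i^*)^2/d^2$. The Burkholder–Davis–Gundy inequality gives the second bound. □

One subject may serve blocks of many levels at the same time. The next result controls this overlap. Its proof is the classical argument for the dyadic Carleson embedding theorem. Let $\Theta(t)$ be the maximum of 1 and the ratios $H_B(t)/R_B(t)$, taken over blocks of level at least 15 that are active at $t$.

**Proposition A.3.** *For every $q$, $\|\Theta(t)\|_q$ is bounded uniformly in $n$, $t$ and the covariates. For every $t$ and all real numbers $\phi_1,\dots,\phi_n$,*
$$\sum_j\Big(\sum_iw_{ij}H_i\phi_i\Big)^2\le4\Theta\sum_iH_i\phi_i^2 .\tag{A.3}$$

**Proof.** Let $u\ge2$. If an active block of level $\ell$ has $H_B>uR_B$, then $H_B>u\ell^2$ and $R_B<H_B/2$. Chernoff's bound $P_X(R_B\le H_B/2)\le e^{-H_B/8}$ yields
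$$P_X(\Theta>u)\le\sum_{\ell\ge15}2^\ell e^{-u\ell^2/8}\le ce^{-u}.$$

For real $z_1,\dots,z_n$, let $\bar z_B=\sum_{j\in B}R_j|z_j|/R_B$, and let $z_j^*$ be the maximum of $\bar z_B$ over the blocks containing $j$. Fix $s>0$. Among the active blocks of level at least 15 with $\bar z_B>s$, consider the maximal ones. They are disjoint, and they cover every $i$ with $|\sum_jw_{ij}z_j|>s$. Each satisfies $H_B\le\Theta R_B$. Therefore
$$\sum_iH_i\,I\Big(\Big|\sum_jw_{ij}z_j\Big|>s\Big)\le\Theta\sum_jR_jI(z_j^*>s).$$
Integrate against $2s\,ds$. Then apply Doob's $L^2$ inequality to the nested partitions of the risk set. This gives
$$\sum_iH_i\Big(\sum_jw_{ij}z_j\Big)^2\le4\Theta\sum_jz_j^2 .$$
Inequality (A.3) is the same bound for the adjoint map. □

**Corollary A.1.** *Let $V_n(g)=\sum_j\int f_j(t;g)^2A(dt)$, where $g$ may depend on the covariates. Then $\|V_n(g)\|_{24}\le c\|g\|_{\nu_n}^2$.*

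**Proof.** Assume that the right side is finite, and use (A.3) with $\phi_i=L_i(t-)g(X_i,t)/K_i(t)$. This gives
$$V_n(g)\le\frac4n\sum_i\int\Theta(t)(L_i^*)^2g(X_i,t)^2\frac{S_i(t)}{K_i(t)}A(dt).$$
Now apply Minkowski's inequality and the bound $\|\Theta(L_i^*)^2\|_{24}\le\|\Theta\|_{48}\|L_i^*\|_{96}^2$. □

**Proposition A.4.** *Let $Q$ be a finite measure on $D$. The class $\mathcal G$ is covered by at most $(1+9Q(D)/\varepsilon^2)^3$ brackets $[\underline g,\overline g]$ with $0\le\underline g\le\overline g\le I_D$ and $L^2(Q)$-size at most $\varepsilon$. Under* B2 *and* B3, *the variables*
$$\zeta(g)=\int \frac{g(X_1,t)}{K_1(t)}\,dM_1(t),\qquad g\in\mathcal G,$$
*form a Donsker class, and so do the $\psi_1(x,y)$, $(x,y)\in\Omega_T$.*

**Proof.** Each of the last three factors in (3.5) takes values in $[0,1]$ and is monotone in one real parameter. Group the members of such a family according to their $Q$-integrals, in intervals of length $\varepsilon^2/9$. By monotone convergence, the infimum and supremum of a group form a bracket of $L^1(Q)$-size at most $\varepsilon^2/9$. Its $L^2(Q)$-size is then at most $\varepsilon/3$. Multiplying the three brackets proves the first assertion.

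Write $\zeta(g)=\zeta^+(g)-\zeta^-(g)$, where the two terms are the integrals against $dN_1$ and $R_1\lambda_1dA$. Both are increasing in $g$. The variables $\zeta(g)$ and $\zeta^+(g)$ have second moment $\int g^2\lambda\,d\nu\le\|g\|_\nu^2$. So a bracket of $L^2(\nu)$-size $\varepsilon$ produces the bracket
$$[\zeta^+(\underline g)-\zeta^-(\overline g),\ \zeta^+(\overline g)-\zeta^-(\underline g)],$$
whose $L^2(P)$-size is at most $3\varepsilon$. The functions $I(X>x)S(y|X)$ are bracketed as in the first paragraph.

All these bracketing numbers are polynomial in $1/\varepsilon$. By the theorem of Ossiander (1987), a class is Donsker if the square root of its $L^2(P)$ bracketing entropy is integrable at zero. □

## APPENDIX B

**Proofs of the lemmas and of Theorem 5.1.** For a block $B$, let $J_B$ be the smallest interval containing its covariate values, and write $\omega(B)=\omega(J_B)$.

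By Chernoff's bound and B1, with probability tending to one, each interval $((k-1)a_n,ka_n]$, $k\le2^d$, contains at least $na_n/2$ of the values $G(X_i)$. We work on this event. If a block of level $\ell$ had $G(J_B)>4\cdot2^{-\ell}$, its range of values $G(X_i)$ would contain at least $3\cdot2^{d-\ell}$ of these intervals. The block would then have at least $1.5n2^{-\ell}$ members, which is impossible for large $n$. Thus B2(ii) gives
$$G(J_B)\le4\cdot2^{-\ell},\qquad\sum_{B\text{ of level }\ell}\omega(B)^2\le c2^{-\eta\ell}.\tag{B.1}$$

Let $p_i(t)=P_X\{\chi_i(t)=0\}$. Applying (A.1) to each leaf, we get
$$\frac1n\sum_i\int H_ip_i\,dA\le\frac{2\kappa d^2}{na_n}\to0.\tag{B.2}$$
Regard $p$ as a function of $(X_i,t)$. Since $S/K=H/K^2$,
$$\int_Dp\,d\nu_n\le\nu_n(D\cap\{K\le\varepsilon\})+\varepsilon^{-2}\frac{2\kappa d^2}{na_n}.$$
The first term on the right tends almost surely to $\nu(D\cap\{K\le\varepsilon\})$. By B3, this limit tends to zero with $\varepsilon$. Hence
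$$\int_Dp\,d\nu_n=o_p(1).\tag{B.3}$$

**Proof of Lemma 3.1.** Let $\rho_i(t)=\omega(B_i(t))$ if $\ell_i(t)\ge15$, and let $\rho_i(t)=1$ otherwise. With $T_i=T(X_i)$, put
$$\Gamma_i=L_i^*\int_0^{T_i}S_i\rho_i\,dA .$$
We first bound the $i$th term of the lemma by $5E_X\Gamma_i$.

Let $\sigma=\sigma_i=\sup\{t<\tau:\ell_i(t)\ge15\}$, which is a stopping time. For $y\le\sigma$ we have $\widehat S_i(y)=L_i(y)\exp(-\int_0^y\bar\lambda_idA)$ and $|\bar\lambda_i-\lambda_i|\le\rho_i$. Apply the product rule to $S_i(t)\exp(-\int_t^y\bar\lambda_idA)$ as a function of $t$. This gives
$$|\widehat S_i(y)-S_i(y)L_i(y)|\le L_i^*\int_0^yS_i(t)\rho_i(t)\exp\Big(-\int_t^y\bar\lambda_i\,dA\Big)A(dt),\qquad y\le\sigma .\tag{B.4}$$
The right side is at most $\Gamma_i$ if also $y\le T_i$.

Suppose next that $\sigma<y\le T_i$. Then $L_i(y)=L_i(\sigma)$, so
$$|\widehat S_i(y)-S_i(y)L_i(y)|\le\Gamma_i+L_i^*[S_i(\sigma)-S_i(y)]+[\widehat S_i(\sigma)-\widehat S_i(y)].$$
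The middle term is at most $\Gamma_i$, because $\lambda_i\le1=\rho_i$ after $\sigma$.

For the last term, let $a=\int_\sigma^{T_i}dA$, with $a=0$ if $\sigma\ge T_i$. The increasing process $1-\widehat S_i$ has a compensator whose $A$-density is at most $\widehat S_i(t-)$. Given the history at $\sigma$, the supremum of the last term therefore has expectation at most $\widehat S_i(\sigma)(a\wedge1)$. Since $\lambda_i\le1$, on $\{\sigma<T_i\}$ we have
$$\int_\sigma^{T_i}S_i\,dA\ge S_i(\sigma)(1-e^{-a})\ge S_i(\sigma)(a\wedge1)/2 .$$
On the same event, (B.4) gives $\widehat S_i(\sigma)\le\Gamma_i+L_i^*S_i(\sigma)$. Hence $\widehat S_i(\sigma)(a\wedge1)\le3\Gamma_i$, and the bound $5E_X\Gamma_i$ follows.

It remains to show that $\sum_iE_X\Gamma_i=o_p(n^{1/2})$. Split the integral defining $\Gamma_i$ according to the value of $\chi_i$. In each part write $S_i=(S_i/K_i)^{1/2}H_i^{1/2}$ and apply the Cauchy–Schwarz inequality.

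By Propositions A.1 and A.2 and (B.1), the square of the part with $\chi_i=1$ is at most
$$cn\nu_n(D)\sum_{\text{leaves }B}\omega(B)^2\int H_B\,dA\le cn\nu_n(D)\,(na_n+1)a_n^\eta=o_p(n).$$

The square of the part with $\chi_i=0$ is at most
$$\Big\{\sum_i\int_0^{T_i}\frac{S_i}{K_i}E_X[(L_i^*)^2(1-\chi_i)]\,dA\Big\}\Big\{\sum_i\int H_iE_X[\rho_i^2(1-\chi_i)]\,dA\Big\}.$$
The first factor is at most $cn\int_Dp^{1/2}d\nu_n$, which is $o_p(n)$ by (B.3).

Consider the second factor. If $\ell_i(t)=\ell$ with $15\le\ell<d$, then the block of level $\ell+1$ containing $i$ has fewer than $(\ell+1)^2$ members at risk. If $\ell_i(t)<15$, then the block of level 15 containing $i$ has fewer than 225. Apply (A.1) to these blocks and use (B.1). The second factor is at most
$$c+4\kappa\sum_{\ell=15}^{d-1}(\ell+1)^2\sum_{B\text{ of level }\ell}\omega(B)^2\le c+c\sum_{\ell\ge15}(\ell+1)^22^{-\eta\ell}\le c.\tag{B.5}$$
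This completes the argument. □

**Proof of Lemma 3.2.** Denote the conditional expectation in the lemma by $\delta_n(g)^2$. Then $\delta_n$ is a seminorm in $g$. We have $E_X\sum_j\int(f_j^0)^2dA=\|g\|_{\nu_n}^2$, so Corollary A.1 gives $\delta_n(g)\le c\|g\|_{\nu_n}$. Also $\|g\|_{\nu_n}\to\|g\|_\nu$ almost surely. It therefore suffices to treat a dense set of functions $g$.

Write $g=K\phi$, so that $\|g\|_\nu^2=\iint\phi^2H\,dA\,dG$. The measure $H\,dA\,dG$ is finite, and $X$ is almost surely a function of $G(X)$. So we may take $\phi$ to be a finite sum of products $u(G(x))v(t)$, with $u$ continuous on $[0,1]$ and $v$ bounded. By scaling, assume $|\phi|\le1$. By (B.1), the oscillation of $\phi(\cdot,t)$ over a leaf is at most some $\varepsilon_n\to0$, uniformly in $t$ and in the leaf.

With $\phi_i=\phi(X_i,t)$, we have $n^{1/2}f_j^0=R_j\phi_j$ and
$$n^{1/2}f_j=\sum_iw_{ij}H_i\phi_i\chi_i+\sum_iw_{ij}H_i\phi_i\{L_i(t-)-\chi_i\}=s_j+s_j',$$
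say. Propositions A.2 and A.3 give
$$E_X\sum_j(s_j')^2\le4\sum_iH_iE_X\big[\Theta\{L_i(t-)-\chi_i\}^2\big]\le c\sum_iH_i(d^{-2}+p_i^{1/2}).$$
The $A$-integral of the right side is $o(n)$, by (A.2), (B.2) and the Cauchy–Schwarz inequality.

Let $j$ belong to an active leaf $B$. Then $s_j=R_j\sum_{i\in B}H_i\phi_i/R_B$, so
$$|s_j-R_j\phi_j|\le R_j\,\frac{\varepsilon_nH_B+|H_B-R_B|}{R_B}.$$
If the leaf is inactive, then $s_j=0$. In either case,
$$\sum_{j\in B}(s_j-R_j\phi_j)^2\le2\varepsilon_n^2\Theta H_B+2d^{-2}(H_B-R_B)^2+R_BI(R_B<d^2).$$
Take expectations, using $E_X(H_B-R_B)^2\le H_B$. Integrate, and sum over the leaves. By Proposition A.1 the result is at most
$$cn\{\varepsilon_n^2+d^{-2}+d^2/(na_n)\}=o(n).$$
This proves the first assertion. The second follows from the martingale isometry. □

**Proof of Lemma 3.3.** We use chaining with brackets and truncation, in the manner of Ossiander (1987). For martingale versions of that method, see van de Geer (1995) and Nishiyama (2000).

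Fix an integer $k_0\ge1$. By Proposition A.4, choose nonrandom brackets for $\mathcal G$ of $L^2(\nu)$-size at most $2^{-k_0-1}$. With probability tending to one, they have $L^2(\nu_n)$-size at most $2^{-k_0}$, and $\nu_n(D)\le\nu(D)+1$. Fix covariates for which this is so.

For each $k>k_0$, choose brackets of $L^2(\nu_n)$-size at most $2^{-k}$. At each stage $k\ge k_0$ there are at most $c2^{6k}$ brackets. Assign to each $g$ a bracket $[\underline g_k,\overline g_k]$ of stage $k$ that contains it. The constants below do not depend on $k$ or $k_0$.

Let $e_j(t)=f_j(t;I_D)$ and $\theta_k=2^{-k/2}$. For an interval $J$, let $W_n^J$ be $W_n$ with the predictable factor $I\{e_j(t)\in J\}$ inserted in the $j$th integrand. The map $g\mapsto f_j(t;g)$ is linear and positive, so $|h|\le I_D$ implies $|f_j(t;h)|\le e_j(t)$. Rosenthal's inequality and Corollary A.1 therefore give
$$\|W_n^J(h)\|_{48}\le c(\|h\|_{\nu_n}+\theta)\qquad\text{if }|h|\le I_D\text{ and }J\subset(0,\theta].\tag{B.6}$$

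Put $J_k=(\theta_{k+1},\theta_k]$. Telescoping on each set $\{e_j\in J_k\}$ gives
$$W_n(g-\underline g_{k_0})=W_n^{(\theta_{k_0},\infty)}(g-\underline g_{k_0})+\sum_{k>k_0}W_n^{(0,\theta_k]}(\underline g_k-\underline g_{k-1})+\sum_{k\ge k_0}W_n^{J_k}(g-\underline g_k).\tag{B.7}$$
Passage to the limit in the partial sums is justified pathwise by dominated convergence, since $e_j$ is integrable against $dN_j+R_j\lambda_jdA$.

*The first series.* At stage $k$ there are at most $c2^{12k}$ differences, each of $\nu_n$-norm at most $3\cdot2^{-k}$. The $L^{48}$ norm of a maximum of $N$ variables is at most $N^{1/48}$ times the largest of their $L^{48}$ norms. By (B.6), the supremum over $g$ of the $k$th term has expectation at most $c2^{k/4}2^{-k/2}$.

*The second series.* Let $h=\overline g_k-\underline g_k$. By positivity and the Cauchy–Schwarz inequality,
$$\begin{aligned}|W_n^{J_k}(g-\underline g_k)|&\le\sum_j\int f_j(t;h)I(e_j\in J_k)\,(dN_j+R_j\lambda_jdA)\\&\le|W_n^{J_k}(h)|+2\theta_{k+1}^{-1}V_n(h)^{1/2}V_n(I_D)^{1/2}.\end{aligned}$$
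There are at most $c2^{6k}$ choices of $h$. By (B.6) and Corollary A.1, the maximum has expectation at most $c2^{k/8}2^{-k/2}$.

*The large jumps.* Put $\theta=\theta_{k_0}$ and $e_j^0=f_j^0(\cdot\,;I_D)$. The supremum of the first term in (B.7) has expectation at most
$$2\theta^{-1}E_X\sum_j\int e_j^2I(e_j>\theta)\,dA .$$
We have
$$e_j^2I(e_j>\theta)\le4(e_j-e_j^0)^2+4(e_j^0)^2I(e_j^0>\theta/2).$$
The first part contributes $o_p(1)$, by Lemma 3.2. The second contributes at most a fixed multiple of $\nu_n(D\cap\{K<2\theta^{-1}n^{-1/2}\})$. This is $o_p(1)$, by the argument preceding (B.3).

Collecting the three bounds, we obtain
$$E_X\sup_{g\in\mathcal G}|W_n(g-\underline g_{k_0})|\le c2^{-k_0/4}+o_p(1).\tag{B.8}$$

From each nonempty group of functions assigned to a bracket of stage $k_0$, choose one member. Let $\pi g$ be the member chosen from the group of $g$. Then
$$\sup_g|W_n(g)-W_n^0(g)|\le2\sup_g|W_n(g-\underline g_{k_0})|+\max_g|W_n(\pi g)-W_n^0(\pi g)|+\sup_g|W_n^0(g-\pi g)|.$$
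The middle term is a maximum over a fixed finite set, and is $o_p(1)$ by Lemma 3.2. The process $W_n^0$ is the empirical process of the Donsker class $\{\zeta(g)\}$, and $E\zeta(g-\pi g)^2\le4^{-k_0}$. Let $n\to\infty$ and then $k_0\to\infty$. The last term vanishes in probability by asymptotic equicontinuity, and the first by (B.8). □

**Proof of Theorem 5.1.** Here $T\equiv\tau$, and $\sigma_i\le Z_{(n)}<\tau$ almost surely. We claim that
$$E_X\int_0^\tau\big|\widehat S_i(y)I(y\le Z_{(n)})-S_i(y)L_i(y)\big|\,dy\le cE_X\Gamma_i .\tag{B.9}$$

Up to time $\sigma_i$ we have $\bar\lambda_i\ge1/\kappa$ off $\mathcal E$. Assumption LS and the argument for (A.2) then give
$$\int_t^{\sigma_i}\exp\Big(-\int_t^y\bar\lambda_i\,dA\Big)dy\le2\kappa^2 .$$
By (B.4), the range $y\le\sigma_i$ contributes at most $2\kappa^2\Gamma_i$ to the integral in (B.9). Also $\int_{\sigma_i}^\tau S_iL_i\,dy\le\kappa\Gamma_i$.

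For $t\le Z_{(n)}$, the block $B_i(t)$ has a member at risk. Off $\mathcal E$, the compensator of $1-\widehat S_i$ then has $A$-density at least $\widehat S_i(t-)/\kappa$. It follows that
$$E_X\int_{\sigma_i}^{Z_{(n)}}\widehat S_i\,dy\le2\kappa^2E_X\widehat S_i(\sigma_i).$$
Since $P(Y<\tau)=1$, we have $S_i(\sigma_i)=\int_{\sigma_i}^\tau S_i\lambda_i\,dA$. Together with (B.4), this gives $\widehat S_i(\sigma_i)\le2\Gamma_i$. The claim (B.9) is proved.

The proof of Lemma 3.1 showed that $\sum_iE_X\Gamma_i=o_p(n^{1/2})$. By (B.9), (3.4) and Fubini's theorem, for $k=0,\dots,r$,
$$n^{-1/2}\sum_iX_i^k\{\hat\mu_i-\mu(0|X_i)\}=-W_n(h_k)+o_p(1),\qquad h_k(x,t)=x^k\mu(t|x).$$
By LS and (A.2), $\mu\le2\kappa^2$, and so $\|h_k\|_\nu<\infty$. Lemma 3.2 allows us to replace $W_n(h_k)$ by $W_n^0(h_k)$. Finally,
$$\hat\beta-\beta=\Big(\sum_iv_iv_i'\Big)^{-1}\sum_iv_i(\hat\mu_i-v_i'\beta),$$
and $n^{-1}\sum_iv_iv_i'\to\Sigma$ almost surely. The representation follows. □
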